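# Tight Guarantees for Joint Caching and Recommendations When Caches Are Filled from Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric of streaming experience (MoSE) of Tsigkari and Spyropoulos adds streaming quality to recommendation quality. The latter is a sum of scores that depend on personal weights $\beta_u$ and on a perception function $\varphi$, and existing algorithms need these before the caches are filled. We ask how well the caches can be filled if the scores are replaced by each user's *ranking* of the contents that may be recommended to her. The scores are revealed afterwards, for choosing the recommendations only. For equal-sized contents and nonnegative scores, we determine the exact worst-case answer. In any cache network and for any list lengths, a randomized polynomial-time algorithm achieves in expectation a fraction $\rho-\varepsilon$ of the full-information optimum, simultaneously for all scores consistent with the rankings. Here $\rho=0.6022\ldots$ is an explicit constant. Unless NP = RP, the fraction $\rho+\varepsilon$ is unattainable in polynomial time, even with one cache and one recommendation per user. With unlimited computation, the best fraction is exactly $1/\sqrt2$.

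**Index Terms:** caching, recommendation systems, ordinal information, approximation algorithms

## I. Introduction

### A. Motivation

A streaming provider that controls both caches and recommendations can trade recommendation quality (RQ) for streaming quality (SQ). Tsigkari and Spyropoulos [1] model this tradeoff by giving the recommendation of content $i$ to user $u$ the score $\beta_u\varphi(r_{ui})$, where $r_{ui}$ is the utility predicted by the recommender. They show that the objective becomes submodular in the cache placement once the recommendations are optimized, and they derive a greedy $1/2$-approximation. Continuous greedy [2] improves this to $1-1/e$, which is best possible in polynomial time [3].

Both algorithms take $\beta_u$ and $\varphi$ as input. The choice of these parameters is left open in [1], where each point of the SQ-RQ tradeoff curve is obtained by solving the caching problem anew. However, caches are filled once a night, while recommendations can change at any moment. A provider may lower $\beta_u$ during congestion, or let users set it themselves. It may also be willing to give a cache operator ranked lists but no scores.

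What survives every choice of $\beta_u>0$ and non-decreasing $\varphi$ is the order of each user's contents. This leads to our question: *how much of the optimal MoSE can be secured by filling the caches from this order?*

### B. Our approach and contributions

We keep the network and user model of [1], with equal-sized contents and nonnegative scores. The benchmark knows the scores in advance and optimizes caching and recommendations together. Our results are as follows.

- We give a randomized polynomial-time caching algorithm that never sees the scores and has ratio $\rho-\varepsilon$ in expectation, where $\rho=0.6022\ldots$ (Theorem 1). This exceeds the $1/2$ obtained in [1] with known scores, and $\rho$ is more than $95\%$ of $1-1/e$.
- We prove that $\rho$ is the optimal polynomial-time ratio unless NP = RP (Theorem 2).
- We prove that the optimal ratio without computational limits is $1/\sqrt2$ (Theorem 3).

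Both impossibility results use one cache, one recommendation per user, and the minimum-utility threshold of [1]. They remain true if the utilities $r_{ui}$ are known and only $\beta_u$ and $\varphi$ are not.

The main tool is a system of prices, computed from a user's ranking and a fractional placement. The prices bound her loss against every competing list, whatever her scores are. An online learning procedure then balances these bounds across users.

## II. Problem Setup

### A. Caching network

There is a catalogue $\mathcal K$ of unit-size contents. Cache $j\in\{1,\dots,C\}$ has an integer capacity $1\le\mathcal C_j\le|\mathcal K|$, and cache $0$ stores everything. A *placement* is a binary matrix $X$ with $x_{i0}=1$ and $\sum_i x_{ij}\le\mathcal C_j$ for $j\ge1$. User $u$ reaches a set $\mathcal C(u)\ni0$ of caches, with qualities $s_{uj}\ge0$. She receives content $i$ in quality
$$s_u(X,i)=\max\{s_{uj}: j\in\mathcal C(u),\ x_{ij}=1\}.$$

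### B. Recommendations and user model

User $u$ is shown a *list* $Y_u$ of $N_u\ge1$ distinct contents from her *eligible set* $\mathcal K_u$, where $|\mathcal K_u|\ge N_u$. In [1], this set is either the catalogue or $\{i:r_{ui}\ge r_{\min}\}$. With probability $\alpha_u$ she requests a uniformly random content of $Y_u$. Otherwise she requests content $i$ with probability $p_{ui}$.

### C. Scores and the MoSE

Given scores $b_{ui}=\beta_u\varphi(r_{ui})$, the MoSE is
$$f_b(X,Y)=\sum_u\sum_{i\in Y_u}\Big[\frac{\alpha_u}{N_u}s_u(X,i)+b_{ui}\Big]+\sum_u\sum_{i\in\mathcal K}(1-\alpha_u)p_{ui}s_u(X,i).$$
We write $f_b^*(X)=\max_Y f_b(X,Y)$ and $OPT(b)=\max_X f_b^*(X)$. The optimal lists for a given $X$ are found by sorting, and $f_b^*$ is monotone and submodular in the set of stored (content, cache) pairs [1, Lemmas 5 and 10].

**Definition 1 (Admissible scores).** Given a ranking of each $\mathcal K_u$, scores $b$ are *admissible* if they are nonnegative and non-increasing along each ranking.

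A multiplicative guarantee needs some such sign condition. For logarithmic $\varphi$, one takes $\varphi(r)=\log(r/r_{\min})$. This shifts the objective by a constant and preserves its maximizers.

**Remark 1.** Given rankings, choose utilities that induce them and that lie, for $u=1,2,\dots$, in disjoint increasing subintervals of $[r_{\min},1]$. Give ineligible contents utility $0<r_{\min}$. For admissible $b$ and $\delta>0$, set $\varphi(r_{ui})=M^u(b_{ui}+\delta)$ and $\beta_u=M^{-u}$. For large $M$, the function $\varphi$ is non-decreasing, and the resulting scores are $b_{ui}+\delta$. Letting $\delta\to0$ shows that our impossibility results also hold for known utilities and a common unknown $\varphi$.

### D. Example

By the *hit setting* we mean $C=1$, $N_u=\alpha_u=s_{u1}=1$ and $s_{u0}=0$. A user then gains the score of her recommended content, plus $1$ if it is cached. For $t,g\in\mathbb Z_m$, the *position of $t$ for $g$* is the number $q\in\{1,\dots,m\}$ congruent to $t-g$.

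Take the hit setting with capacity $1$ and $m$ contents, all eligible. Two natural kinds of policy cannot beat $1/2$ as $m\to\infty$.

**Deterministic policies.** Index the contents and $m$ users by $\mathbb Z_m$, and let each user rank by position. If the policy stores $t$, let each user give score $1$ to the contents that she ranks above $t$, and $0$ to the rest. The policy gains $m$, while storing $t-1$ gains $2m-1$.

**Policies that ignore the rankings.** Take one user, who gives score $1$ only to the content least likely to be stored. The policy gains at most $1+1/m$ in expectation, while the optimum is $2$.

## III. Problem Formulation and Analysis

**Ordinal MoSE problem.** The input consists of the network, the parameters $N_u,\alpha_u,p_{ui}$, and the ranked eligible sets. The output is a random placement $X$. It has *ratio* $r$ if
$$\mathbb E f_b^*(X)\ge r\cdot OPT(b)\quad\text{for every admissible } b.$$
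Thus the scores may depend on the distribution of $X$, but not on its realization.

Let $h(t)=1-e^{-t}$, and let $\tau_0=0.26702\ldots$ be the positive root of $(2+\tau)e^{-\tau}=1+2/e$. Define
$$\rho=1+e^{-1}-e^{-\tau_0}=0.60222\ldots,\qquad \bar\rho=1-\rho .$$
Substitution gives
$$h(\tau_0)+\bar\rho=h(1),\tag{1}$$
$$\int_0^{\tau_0}h(t)\,dt+\tau_0\bar\rho+(1-\tau_0)h(1)=\rho.\tag{2}$$

### A. Intuition on caching from rankings

A direct use of earlier results is to optimize the placement for $b=0$, and later to recommend either for SQ alone or for RQ alone. This proves the ratio $(e-1)/(2e-1)\approx0.387$. By Section II-D, passing $1/2$ requires both the rankings and randomization. Table I summarizes the optimal ratios.

**Table I. Optimal worst-case ratios (the last column assumes NP ≠ RP)**

| Known when the caches are filled | Unlimited computation | Polynomial time |
|---|---|---|
| Scores | $1$ | $1-1/e$ ([1]–[3]) |
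| Rankings | $1/\sqrt2$ (this work) | $0.6022\ldots$ (this work) |

Our analysis views each content $i$ of the unknown optimal list as a *slot*. Putting a cached content in the slot earns SQ, and it endangers the score of $i$ only if that content is ranked below $i$. We therefore allow each slot to take a lower-ranked content with probability at most $\bar\rho$. The task is to collect a fraction $\rho$ of the SQ under this restriction.

### B. Towards efficient algorithms

In this subsection we fix a user and omit the index $u$. Her eligible contents are $1,\dots,n$, from best to worst. A *pair* $a=(l,j)$ consists of an eligible content and a reachable cache, and it has value $c_a=\alpha s_j/N$. A *fractional list* is a vector $z\ge0$ on pairs with
$$y_l:=\sum_j z_{lj}\le1,\qquad \sum_l y_l=N.$$

Make each pair $a$ *active* independently with probability $h(z_a)$, and let $A$ be the set of active pairs. A content is active if one of its pairs is. Let $c(A,l)$ be the largest value of an active pair of $l$, or $0$ if there is none, and put
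$$F_b(A)=\max_{|Y|=N}\sum_{l\in Y}\big(c(A,l)+b_l\big).$$
By concavity of $h$, whenever $y_l>0$,
$$\mathbb E\,c(A,l)=\int_0^\infty h\Big(\sum_{j:\,c_{lj}>\theta}z_{lj}\Big)d\theta\ \ge\ \frac{h(y_l)}{y_l}\sum_jc_{lj}z_{lj}.\tag{3}$$

The algorithm rests on the next result.

**Lemma 1 (Prices).** *For every fractional list $z$ there are explicit prices $\pi_i\in[0,\max_ac_a]$, independent of the scores, with the following properties.*

*(a) $\sum_i y_i\pi_i\ge\rho\sum_ac_az_a$.*

*(b) $\mathbb E F_b(A)\ge\sum_{i\in Y^\circ}(\rho b_i+\pi_i)$ for every admissible $b$ and every list $Y^\circ$.*

We prove it after four intermediate lemmas.

#### 1) Slots and selection rules

Regard the members of a list $Y^\circ$ as slots. Each slot is empty or holds one content, and the held contents are distinct. Slot $i$ is *spoiled* if it holds a content $l>i$.

**Lemma 2.** *Some list $Y$ contains all held contents and satisfies $\sum_{l\in Y}b_l\ge\sum_{i\text{ unspoiled}}b_i$ for all admissible $b$.*

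*Proof.* Let $H$ be the set of held contents, and form $Y$ by adding the $N-|H|$ best contents outside $H$. Writing $[k]=\{1,\dots,k\}$, we have
$$|Y\cap[k]|=\min\{k,\ |H\cap[k]|+N-|H|\}.$$
There are at most $k$ unspoiled slots in $[k]$, and each of them is empty or holds a content of $[k]$. Their number is thus at most $|Y\cap[k]|$. Multiply by $b_k-b_{k+1}\ge0$, where $b_{n+1}=0$, and sum over $k$. ∎

For a set $S$ of pairs, define
$$R(S)=\mathbb E\min\{N,\ \text{number of contents with a pair in }S\cap A\}.$$

**Lemma 3.** *Let $\chi\ge0$ satisfy $\sum_{a\in S}\chi_a\le R(S)$ for all $S$. There is a randomized rule that selects at most $N$ active pairs, with distinct contents, and selects each pair $a$ with probability $\chi_a$. Conditioned on a content $i\ne l$ being inactive, it selects $a=(l,j)$ with probability at least $\chi_a$.*

*Proof.* The function $R$ is monotone and submodular, and $R(\emptyset)=0$. By Edmonds' description of polymatroids [4], $\chi$ is dominated by a convex combination of greedy vectors. The greedy vector of an ordering $a_1,a_2,\dots$ has coordinates $R(\{a_1,\dots,a_k\})-R(\{a_1,\dots,a_{k-1}\})$.

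Draw an ordering from this combination and scan it. Take a pair if it is active, its content has not been taken, and fewer than $N$ pairs have been taken. For a fixed ordering, the probabilities of being taken form its greedy vector. Discarding taken pairs independently then gives exactly $\chi$.

Deactivating all pairs of $i$ never prevents a pair of another content from being taken. Since pairs are activated independently, the last claim follows. ∎

#### 2) One recommendation

Here a slot at rank quantile $\sigma$ will select pairs at rank quantile $\tau$ at a rate $w(\sigma,\tau)$.

**Lemma 4.** *There is an explicit bounded function $w\ge0$ on $[0,1]^2$ such that, for all $\sigma,\tau$ and all measurable $B\subseteq[0,1]$,*
$$\text{(i) }\int_0^1w(\sigma',\tau)\,d\sigma'=\rho,\qquad \text{(ii) }\int_\sigma^1w(\sigma,\tau')\,d\tau'\le\bar\rho,\qquad \text{(iii) }\int_Bw(\sigma,\tau')\,d\tau'\le h(|B|).$$

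*Proof.* Let $\tau_1=0.41$ and $\hat h(\sigma)=h(\min\{\sigma,\tau_0\})$. For $\sigma\le\tau_1$, set
$$w(\sigma,\tau)=\begin{cases}\hat h(\sigma)/\sigma,&\tau<\sigma,\\ \bar\rho/(1-\sigma),&\tau\ge\sigma.\end{cases}$$
Let $W(\tau)=\int_0^{\tau_1}w(\sigma,\tau)\,d\sigma$. For $\sigma>\tau_1$, set
$$w(\sigma,\tau)=\bar w(\tau):=\frac{\rho-W(\tau)}{1-\tau_1}.$$
Property (i) holds by construction.

*Case $\sigma\le\tau_1$.* Property (ii) holds with equality. The left side of (iii) minus the right side is convex in the two measures $|B\cap[0,\sigma)|$ and $|B\cap[\sigma,1]|$. It therefore suffices to check $B=[0,\sigma)$, $[\sigma,1]$ and $[0,1]$. These cases follow from $\hat h\le h$, from $\bar\rho<0.44<h(0.59)$, and from (1), respectively.

*Case $\sigma>\tau_1$.* The function $W$ is constant on $[\tau_1,1]$, and on $[0,\tau_1]$ it equals
$$W(\tau)=\int_\tau^{\tau_1}\frac{\hat h(t)}{t}\,dt-\bar\rho\ln(1-\tau).$$
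This expression is convex, because $\hat h(t)/t$ decreases. By (1), its derivative vanishes at $\tau_2=h(\tau_0)/h(1)=0.3707\ldots$. We have $W(\tau_2)=0.2078\ldots$ and $W(\tau_1)=0.2098\ldots$. The bound $h(t)/t\le1-t/2+t^2/6$ gives
$$W(0)\le\tau_0-\tau_0^2/4+\tau_0^3/18+h(\tau_0)\ln(\tau_1/\tau_0)<0.351.$$
Hence $0.42\le\bar w\le0.67$. Property (ii) follows, since $0.59\cdot0.67<\bar\rho$.

By (1) and (2),
$$\int_0^1W=\int_0^{\tau_1}(\hat h+\bar\rho)=\rho-(1-\tau_1)h(1),$$
so $\int_0^1\bar w=h(1)$. For $|B|=t$, we obtain
$$\int_B\bar w\le\min\{0.67\,t,\ h(1)-0.42(1-t)\}.$$
At $t=0.8$, both linear functions are below $0.55<h(0.8)$. The first agrees with $h$ at $0$ and the second at $1$. Concavity of $h$ now gives (iii). ∎

#### 3) Several recommendations

With several slots, we cannot apply Lemma 4 to each separately, because two slots may ask for the same content. We compensate by using the fact that a longer list overflows less often. Define
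$$\gamma(y)=h(1)+\kappa(1-y),\qquad \kappa=e^{-1}-2e^{-2}.$$

**Lemma 5.** *If $N\ge2$, then $\chi_{lj}=\gamma(y_l)z_{lj}$ satisfies the hypothesis of Lemma 3.*

*Proof.* Fix $S$. Let $\nu_l=\sum_{j:(l,j)\in S}z_{lj}\le y_l$ and $M=\sum_l\nu_l\le N$. Since $\gamma$ decreases, it suffices to show that $R(S)\ge\sum_l\nu_l\gamma(\nu_l)$.

Let content $l$ arrive at an independent exponential time of rate $\nu_l$. Let $D_t$ be the set of arrivals up to time $t\le1$, and let $G(t)=\mathbb E\min\{N,|D_t|\}$. Then $G(1)=R(S)$ and
$$G'(t)=\mathbb E\Big[\mathbf 1\{|D_t|<N\}\Big(M-|D_t|+\sum_{l\in D_t}(1-\nu_l)\Big)\Big].$$
Since $M\le N$, this gives
$$G'(t)\ge M-G(t)+\sum_l(1-\nu_l)\,h(t\nu_l)\Pr\big[|D_t\setminus\{l\}|\le N-2\big].\tag{4}$$

Let $\Gamma$ be a sum of $N-1$ independent unit exponentials, and let $\Lambda(s)=-\ln\Pr[\Gamma>s]$. The variable $|D_t\setminus\{l\}|$ is stochastically dominated by a Poisson variable of mean $t(N-\nu_l)$. The probability in (4) is therefore at least $e^{-\Lambda(t(N-\nu_l))}$.

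The derivative
$$\Lambda'(s)=\frac{s^{N-2}/(N-2)!}{\sum_{k=0}^{N-2}s^k/k!}$$
is non-decreasing and at most $1$. Moreover, $\Lambda(\Gamma)$ is a unit exponential, so Jensen's inequality gives $\Lambda(N-1)\le1$. Using $\Lambda(0)=0$, we get
$$\Lambda(t(N-\nu_l))\le t\,\Lambda(N-\nu_l)\le t(2-\nu_l).$$
The $l$-th summand of (4) is thus at least
$$(1-\nu_l)e^{-2t}(e^{t\nu_l}-1)\ge\nu_l(1-\nu_l)\,te^{-2t}.$$
Multiplying (4) by $e^t$ and integrating over $[0,1]$ yields $G(1)\ge h(1)M+\kappa\sum_l\nu_l(1-\nu_l)$, as required. ∎

#### 4) Construction of the prices

*Proof of Lemma 1.* Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $y_l/N$. Cut each $I_l$ into intervals $I_{lj}$ of lengths $z_{lj}/N$. Let $\sigma_i$ be uniform on $I_i$, or equal to its single point if $y_i=0$. For bounded measurable $G$,
$$\sum_iy_i\,\mathbb E\,G(\sigma_i)=N\int_0^1G.\tag{5}$$
All intervals $I_l$ with $l>i$ lie in $[\sigma_i,1]$.

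By Lemma 2, property (b) follows if we fill the slots of $Y^\circ$ so that two conditions hold. Each slot must be spoiled with probability at most $\bar\rho$, and the expected sum of $c(A,l)$ over held contents must be at least $\sum_{i\in Y^\circ}\pi_i$.

**Case $N=1$.** Define
$$\pi_i=\sum_ac_a\,\mathbb E\int_{I_a}w(\sigma_i,\tau)\,d\tau.\tag{6}$$
Property (a) follows from (5) and Lemma 4(i).

Let $Y^\circ=\{i\}$. Here $R(S)=h(\sum_{a\in S}z_a)$, so Lemma 4(iii) allows us to apply Lemma 3 with $\chi_a=\mathbb E\int_{I_a}w(\sigma_i,\tau)\,d\tau$. Put the content of the selected pair in the slot. The selected pair has expected value $\pi_i\le\max_a c_a$. By Lemma 4(ii), the slot is spoiled with probability at most $\bar\rho$.

**Case $N\ge2$.** Call $l$ *heavy* if $y_l>1/6$, and *light* otherwise. Set
$$\mu_l=\begin{cases}0.9\,\gamma(y_l),&l\text{ heavy},\\(0.9+0.1/e)\,\gamma(y_l),&l\text{ light},\end{cases}\qquad \omega_{il}=\mathbb E\min\Big\{\mu_l,\frac{\bar\rho}{1-\sigma_i}\Big\},$$
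with $\bar\rho/0=\infty$. Define
$$\pi_i=\frac1N\sum_{l,j}\omega_{il}c_{lj}z_{lj}+\frac{h(y_i)}{10\,y_i}\sum_jc_{ij}z_{ij},\tag{7}$$
where the second term is present only for heavy $i$. Since $\mu_l<0.73$, we have $\pi_i\le\max_ac_a$.

We fill the slots in three steps.

1. Select pairs by Lemmas 3 and 5. Offer them to distinct slots through a uniformly random injection.
2. Toss one coin that shows heads with probability $0.1$. On heads, every slot whose own content is heavy and active takes that content. Also on heads, cancel all offers to these slots and all offers of heavy contents.
3. Accept each surviving offer with a probability specified below. The slot then holds the content of the accepted pair.

In step 1, the pair $a=(l,j)$ is offered to slot $i$ with probability $\gamma(y_l)z_a/N$. If $l$ is heavy, the offer survives on tails. If $l$ and $i$ are both light, it always survives. If $l$ is light and $i$ is heavy, it survives on tails, and also on heads when $i$ is inactive. Content $i$ is inactive with probability $e^{-y_i}\ge1/e$, and by Lemma 3 this event does not reduce the chance of selecting $a$.

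In every case, the offer is made and survives with probability at least $\mu_lz_a/N$. We can therefore choose the probabilities in step 3 so that slot $i$ accepts $a$ with overall probability exactly $\omega_{il}z_a/N$.

The held contents are distinct for both outcomes of the coin. Accepted offers account for the first term of (7), and by (3), step 2 accounts for the second. Slot $i$ is spoiled with probability $\sum_{l>i}\omega_{il}|I_l|\le\bar\rho$. This proves (b).

For (a), let $\mu^*=\bar\rho\,e^{(2\rho-1)/\bar\rho}=0.66505\ldots$. Since $\mu_l\ge\bar\rho$, equation (5) gives
$$\frac1N\sum_iy_i\omega_{il}=\bar\rho+\bar\rho\ln\frac{\mu_l}{\bar\rho}=\rho+\bar\rho\ln\frac{\mu_l}{\mu^*}.$$
For light $l$, this is the coefficient of $c_{lj}z_{lj}$ in $\sum_iy_i\pi_i$. It is at least $\rho$, because $\mu_l\ge(0.9+0.1/e)\gamma(1/6)>0.668$.

For heavy $l$, the coefficient is $\rho+\zeta(y_l)$, where
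$$\zeta(y)=\bar\rho\ln\frac{0.9\,\gamma(y)}{\mu^*}+\frac{h(y)}{10}.$$
The function $\zeta$ is concave, with
$$\zeta(1/6)>-0.0142+0.0153>0,\qquad \zeta(1)>-0.0622+0.0632>0.$$
Hence $\zeta>0$ on $[1/6,1]$, which proves (a). ∎

### C. The algorithm and its guarantee

Let $\mathcal P\subseteq[0,1]^d$ be the polytope of vectors $\xi=(x,z,o)$ with the following constraints:

- $x_{i0}=1$, and $\sum_ix_{ij}=\mathcal C_j$ for $j\ge1$;
- each $z_u$ is a fractional list, with $z_{uij}\le x_{ij}$;
- $o_{uij}\le x_{ij}$ and $\sum_{j\in\mathcal C(u)}o_{uij}\le1$, for $i\in\mathcal K$.

The variables $o$ route the requests made outside the recommendations. Their value is
$$Q(\xi)=\sum_{u,i,j}(1-\alpha_u)p_{ui}s_{uj}o_{uij}.$$
To *round* $\xi$, each cache $j\ge1$ makes $\mathcal C_j$ independent draws from the distribution $(x_{ij}/\mathcal C_j)_i$ and stores the contents drawn. All capacities are respected.

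**Lemma 6.** *Let $X$ be the rounding of $\xi$, and let $A_u$ be the random active set of $z_u$. For all admissible $b$,*
$$\mathbb Ef_b^*(X)\ge\sum_u\mathbb EF_{u,b}(A_u)+h(1)\,Q(\xi).$$

*Proof.* The expected value of a monotone submodular function, after adding $k$ i.i.d. elements to a fixed set, is concave in $k$. By Jensen's inequality, replacing one draw by a Poisson(1) number of draws cannot increase $\mathbb Ef_b^*$.

Make this replacement for every draw. The resulting set contains each pair $(i,j)$ with $j\ge1$ independently with probability $h(x_{ij})$, and it contains all pairs $(i,0)$. For each user, it can be coupled to contain $A_u$, which gives the first term. The second term follows from (3) applied to $o$, since $h(y)/y\ge h(1)$ on $(0,1]$. ∎

Let $\Delta$ be the largest of the numbers $c_{uij}$ and $(1-\alpha_u)p_{ui}s_{uj}$. Each can be earned by some feasible solution, so $\Delta\le OPT(b)$ for all admissible $b$. If $\Delta=0$, every placement is optimal, so assume $\Delta>0$.

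> **Algorithm 1: Ordinal MoSE algorithm**
>
> 1. Set $T=\lceil3d/\varepsilon\rceil^2$ and $\eta=1/(\Delta\sqrt T)$.
> 2. For $t=1,\dots,T$:
>    - Let $\xi^t$ maximize $\eta\sum_{t'<t}\ell_{t'}(\xi)-\frac12\|\xi\|_2^2$ over $\mathcal P$.
>    - Compute the prices $\pi^t_{ui}$ of each $z_u^t$ by (6) or (7).
>    - Define $\ell_t(\xi)=\rho\,Q(\xi)+\sum_{u,i,j}(\rho c_{uij}-\pi^t_{ui})z_{uij}$.
> 3. Choose $t$ uniformly at random and return the rounding of $\xi^t$.

**Theorem 1.** *For equal-sized contents, any cache network and any list lengths, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. Its output satisfies*
$$\mathbb Ef_b^*(X)\ge(\rho-\varepsilon)\,OPT(b)\quad\text{for every admissible }b.$$

*Proof.* Fix $b$ and an optimal solution $(X^\circ,Y^\circ)$ with full caches. Routing each request to its best cache gives an integral point $\xi^\circ\in\mathcal P$. By the definition of $\ell_t$,
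$$\sum_u\sum_{i\in Y_u^\circ}(\rho b_{ui}+\pi^t_{ui})=\rho\,OPT(b)-\ell_t(\xi^\circ).$$
Lemma 1(a) gives $\ell_t(\xi^t)\le\rho\,Q(\xi^t)\le h(1)Q(\xi^t)$. By Lemmas 6 and 1(b), the rounding $X^t$ of $\xi^t$ therefore satisfies
$$\mathbb Ef_b^*(X^t)\ge\rho\,OPT(b)-\big(\ell_t(\xi^\circ)-\ell_t(\xi^t)\big).\tag{8}$$

Step 2 is follow-the-regularized-leader. For any sequence of linear functions with gradients of norm at most $L$, its regret against $\xi^\circ$ is at most $\|\xi^\circ\|_2^2/(2\eta)+\eta TL^2$ [5, Theorem 2.11]. Here $\|\xi^\circ\|_2^2\le d$ and $L^2\le d\Delta^2$, so
$$\frac1T\sum_t\big(\ell_t(\xi^\circ)-\ell_t(\xi^t)\big)\le\frac{3d\Delta}{2\sqrt T}\le\frac{\varepsilon\Delta}2.$$

It suffices to compute each price on a fixed rational grid in $[0,\Delta]$, with error at most $\varepsilon\Delta/(2d)$. This adds at most $\varepsilon\Delta/2$ to the last bound. The prices are integrals of explicit, bounded, piecewise smooth functions, so Riemann sums achieve this accuracy in polynomial time. Each $\xi^t$ then solves a convex quadratic program of polynomial bit size. Averaging (8) over $t$ and using $\Delta\le OPT(b)$ completes the proof. ∎

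### D. The single-cache case ($C=1$)

The constant $\rho$ is already optimal in the hit setting. We use Feige's theorem [3, proof of Theorem 5.3] in the following form. For every $\delta>0$, given a family of subsets of $V$ and an integer $k$, it is NP-hard to distinguish these cases:

- **Yes:** some $k$ sets cover $V$.
- **No:** any $k$ sets cover at most a fraction $1-1/e+\delta$ of $V$.

**Theorem 2.** *Unless NP = RP, no randomized polynomial-time algorithm for the ordinal MoSE problem has ratio $\rho+\varepsilon$ for a fixed $\varepsilon>0$. This holds even in the hit setting.*

*Proof.* Let $m$ and $\delta$ be constants chosen below, and let $L=\lceil\tau_0m\rceil$. Take a covering instance in which, without loss of generality, every element belongs to some set.

The cache has capacity $k$. There is a content $(S,t)$ for each set $S$ and each *color* $t\in\mathbb Z_m$, and a user $(v,g)$ for each $v\in V$ and $g\in\mathbb Z_m$. Her eligible contents are those with $v\in S$. She ranks them by the position of their color for $g$, breaking ties arbitrarily.

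For each color $t$, define admissible scores $b^t$ as follows. Consider a user for whom $t$ has position $q$. If $q\le L$, she gives score $1$ to the contents of position at most $q$, and $0$ to the rest. If $q>L$, all her scores are $0$. In the Yes case, storing a cover in color $t$ shows that $OPT(b^t)\ge|V|(m+L)$.

Fix a placement $X$. For a set $J$ of colors, let $k_J$ be the number of stored contents with color in $J$, and let $\mathrm{cov}(J)$ be the fraction of $V$ covered by their sets. With $J_{t,q}=\{t-q+1,\dots,t\}$,
$$\frac{f^*_{b^t}(X)}{|V|}=\sum_{q=1}^L\big(1+\mathrm{cov}(J_{t,q})\big)+(m-L)\,\mathrm{cov}(\mathbb Z_m).$$
Define
$$Z(X)=\frac1m\sum_t\frac{f^*_{b^t}(X)}{|V|(m+L)}\le1.$$

Call $X$ *revealing* if $\mathrm{cov}(J)>h(k_J/k)+e\delta$ for some $J$ among the sets $J_{t,q}$ and $\mathbb Z_m$. The average of $k_{J_{t,q}}$ over $t$ is at most $qk/m$. If $X$ is not revealing, concavity of $h$ thus gives
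$$Z(X)\le\frac{L+\sum_{q\le L}h(q/m)+(m-L)h(1)}{m+L}+e\delta.$$
As $m\to\infty$, the fraction tends to
$$\frac{\tau_0+\int_0^{\tau_0}h+(1-\tau_0)h(1)}{1+\tau_0},$$
which equals $\rho$ by (2). Choose $m$ and $\delta$ so that the bound is at most $\rho+\varepsilon/2$.

In the Yes case, an algorithm of ratio $\rho+\varepsilon$ has $\mathbb EZ(X)\ge\rho+\varepsilon$. Its output is therefore revealing with probability at least $\varepsilon/2$.

Given a revealing placement, take the sets stored with colors in a witnessing $J$, and add $k-k_J$ sets greedily. In the Yes case, each addition multiplies the uncovered fraction by at most $1-1/k$. The final uncovered fraction is less than
$$(e^{-k_J/k}-e\delta)\,e^{-(k-k_J)/k}\le1/e-\delta.$$
Such a collection can be checked in polynomial time and does not exist in the No case. Repetition gives an RP algorithm for an NP-hard problem. ∎

## IV. Performance with Unlimited Computation

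We now isolate the loss caused by the missing scores alone.

**Theorem 3.** *Every instance of the ordinal MoSE problem has a random placement of ratio $1/\sqrt2$. No larger constant holds for all instances, even in the hit setting with capacity $1$.*

*Proof.* Put $\lambda=1/\sqrt2$ and $\bar\lambda=1-\lambda$, so that $(\lambda-\bar\lambda)^2=2\bar\lambda^2$.

**Existence.** Let $B_1=[0,\bar\lambda)$, $B_2=[\bar\lambda,\lambda)$ and $B_3=[\lambda,1]$. Define $\tilde w(\sigma,\tau)=1$ for $\tau<\sigma$. For $\tau\ge\sigma$, use the following values, all of which lie in $[0,1]$.

| | $\tau\in B_1$ | $\tau\in B_2$ | $\tau\in B_3$ |
|---|---|---|---|
| $\sigma\in B_1$ | $0$ | $(\tau-\bar\lambda)/(2\bar\lambda)$ | $1/2$ |
| $\sigma\in B_2$ | | $1/2$ | $1-(\lambda-\sigma)/(2\bar\lambda)$ |
| $\sigma\in B_3$ | | | $1$ |

We claim that
$$\int_\sigma^1\tilde w(\sigma,\tau)\,d\tau\le\bar\lambda,\qquad\int_0^1\big(1-\tilde w(\sigma,\tau)\big)\,d\sigma\le\bar\lambda.\tag{9}$$
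The first integral for $\sigma\in B_1$, and the second for $\tau\in B_3$, equal $(\lambda-\bar\lambda)^2/(4\bar\lambda)+\bar\lambda/2=\bar\lambda$. On $B_2$, the linear terms cancel and both integrals equal $\bar\lambda$. In the remaining cases, the integrand is supported on an interval of length at most $\bar\lambda$.

Scores with $OPT(b)=0$ can be ignored. There are finitely many placements, and the payoffs $f_b^*(X)/OPT(b)$ lie in $[0,1]$. Apply the minimax theorem and absorb the factors $1/OPT(b)$ into the probabilities. It then suffices to find, for each finitely supported distribution of $b$, an independent random placement $X'$ with $\mathbb Ef_b^*(X')\ge\lambda\,\mathbb E\,OPT(b)$.

Let $b'$ be an independent copy of $b$. Let $(X,Y)$ and $(X',Y')$ be optimal for $b$ and $b'$, chosen by the same rule. Fix a user and $k\le N_u$, and let $i$ and $l$ be the $k$-th best contents of $Y_u$ and $Y'_u$. They are independent and identically distributed.

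Cut $[0,1]$ into intervals according to their common law, in rank order. Draw $\sigma$ and $\tau$ uniformly from the intervals of $i$ and $l$, respectively. Then $\sigma$ is uniform and independent of $(b',\tau)$, while $\tau$ is uniform and independent of $(b,\sigma)$. Moreover, $l>i$ implies $\tau\ge\sigma$.

Put $l$ in slot $i$ with probability $\tilde w(\sigma,\tau)$. By (9), given $b$, the slot is spoiled with probability at most $\bar\lambda$. Given $b'$, the content $l$ is held with probability at least $\lambda$.

Do this for every user and every $k$, and complete the lists by Lemma 2. In expectation, these lists retain a fraction $\lambda$ of the $b$-score of $Y$ and a fraction $\lambda$ of the SQ of $(X',Y')$. Since $(X',Y')$ has the same law as $(X,Y)$, the total is at least $\lambda\,\mathbb E\,OPT(b)$.

**Optimality.** Take users $g\in\mathbb Z_m$, shared contents $t\in\mathbb Z_m$, and $L=\lfloor\bar\lambda m\rfloor$. Each user ranks first a private content that is eligible for her alone. It is followed by the shared contents of positions $L+1,\dots,m$, in this order. Nothing else is eligible.

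Define $b^t$ as follows, for a user for whom $t$ has position $q$. If $q\le m-L$, she gives score $1$ to her private content and to the eligible contents of position at most $q$. All other scores are $0$. Storing $t$ shows that $OPT(b^t)\ge2(m-L)$.

Now let $t$ be uniform. Storing a private content, or nothing, gains at most $m-L+1$. Storing a fixed shared content gains on average
$$\sum_{q\le m-L}\Big(1+\frac{(q-L)^+}{m}\Big)+L\,\frac{m-L}{m}=m\Big(\lambda+\frac{(2\lambda-1)^2}2+\lambda\bar\lambda\Big)+O(1)=m+O(1).$$
Every random placement therefore has ratio at most $1/(2\lambda)+O(1/m)=\lambda+O(1/m)$. ∎

## V. Related Work

**Caching and recommendations.** Submodular methods for overlapping caches go back to femtocaching [6]. A heuristic for a joint problem is given in [7], and constant-factor guarantees appear in [1] and, for soft cache hits, in [8]. CABaRet [9] works from the lists of a black-box recommender and optimizes the hit ratio. In these works, the objective is known when the placement is chosen. Our model and the submodularity of $f_b^*$ come from [1].

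**Optimization from rankings.** The worst-case loss from using rankings in place of utilities is known as distortion [10]. It has been studied for committees under normalized utilities [11], under metric costs [12], and with threshold approvals in place of rankings [13]. Our scores are neither normalized nor metric. Constant ratios are possible here because SQ is known and uncached contents can still be recommended. Answering an adversary with an independent copy of its own choice, as in Theorem 3, is an idea familiar from stable lotteries [14], which were applied to distortion in [15]. We know of no earlier work that determines the ratios of the ordinal MoSE problem.

**Rounding, learning and hardness.** Lemma 3 is a standard argument in the spirit of Border's theorem [16] and of contention resolution [17]. Activation with probability $1-e^{-z}$ is the Poisson rounding of [18]. Lemma 5 refines the exponential-clock argument from the conference version of [2], and its endpoint $\gamma(0)=1-2/e^2$ is the correlation gap of rank-two uniform matroids [19]. The way we combine the price bounds follows the reduction of Blackwell approachability to online linear optimization [20]. Feige's theorem has been used at several solution sizes at once in [21], and extended to concave coverage objectives in [22].

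## VI. Conclusion

For equal-sized contents and nonnegative scores, caches can be filled before the weights $\beta_u$ and the function $\varphi$ are chosen, at a small cost in the worst-case guarantee. The optimal polynomial-time ratio falls from $1-1/e\approx0.632$ to $\rho\approx0.602$, assuming NP ≠ RP. With unlimited computation, it is $1/\sqrt2$.

These guarantees hold in expectation, and we have not evaluated the algorithm experimentally. The tight instances have one recommendation per user. It remains open whether rankings suffice for the full ratio $1-1/e$ when all lists are long, and what the optimal ratio is for contents of different sizes.
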